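# Combining Change Detectors Across Filtrations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choe and Ramdas showed that adjusters lift an e-process to any finer filtration at a logarithmic cost, however coarse the original filtration is. We ask whether this holds for *e-detectors*, which restart e-processes over time in order to detect a change. We find that the cost becomes polynomial, and that it depends on the coarsening. Up to a constant factor, a function lifts all e-detectors across all filtrations if and only if its *square* is an adjuster. When the coarse filtration removes an unknown Gaussian mean in $\mathbb R^d$, we characterize the lifters by an integral test whose critical exponent is $(d+2)/(2d+2)$. For the filtration of conformal p-values, the exponent takes its worst possible value, $1/2$. Finally, allowing one bit of arbitrary side information doubles the optimal detection delay, over all procedures.

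## 1 Introduction

How much of a change detector's false-alarm guarantee survives when the person who decides when to stop knows more than the detector? A conformal detector sees only p-values, an invariant detector sees only contrasts, and a detector for one data stream ignores the other streams. To average such detectors, or to use them in multiple testing, we need them to be valid in a common filtration.

Choe and Ramdas (2024) solved the corresponding problem for testing. Sequential tests move to a finer filtration for free, and e-processes move after an adjuster is applied. Their main application is continuous monitoring of a financial series. In monitoring, one usually restarts the evidence so that a late change is found as quickly as an early one. This paper determines the cost of lifting restarted evidence.

### 1.1 Background: E-detectors and optional-horizon validity

Let $\mathbb G=(\mathcal G_t)\subseteq\mathbb F=(\mathcal F_t)$ be filtrations that are trivial at time zero, and let $\mathcal P$ be a null family. Stopping times are at least $1$.

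A nonnegative $\mathbb G$-adapted process $M$ with $M_0=0$ is an *e-detector* in $\mathbb G$ (Shin et al., 2024) if
$$\mathbb E_P[M_\tau]\le \mathbb E_P[\tau]$$
for every $P\in\mathcal P$ and every $\mathbb G$-stopping time $\tau$ with finite mean. The CUSUM and Shiryaev–Roberts statistics are examples.

An *alarm* is a stopping time $T$, possibly infinite. It is *valid at scale $\gamma$* in $\mathbb G$ if, for the same $P$ and $\tau$,
$$P(T\le\tau)\le \mathbb E_P[\tau]/\gamma .$$
Equivalently, $\gamma\mathbf 1\{T\le t\}$ is an e-detector. This is the optional-horizon guarantee of Ramdas (2026a,b). It implies that the average run length $\mathbb E_P[T]$ is at least $\gamma$.

Write $M_t^*=\max_{i\le t}M_i$. Stopping at the earlier of $\tau$ and the first crossing of $x$ gives
$$P(M^*_\tau\ge x)\le \mathbb E_P[\tau]/x. \tag{1}$$
Thus the first crossing of $x$ by an e-detector is valid at scale $x$.

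### 1.2 A motivating example from control charts

A chart signals independently at each step with null probability $10^{-6}$. Its first signal $T$ is valid at scale $10^6$, so $M_t=10^6\,\mathbf 1\{T\le t\}$ is an e-detector. Suppose that an observer learns at time $1$ whether $T\le1414$. She waits for $T$ if so, and otherwise stops at once. Then $\mathbb E[\tau]\approx2$, while $\mathbb E[M_\tau]\approx1413$.

The default adjuster of Choe and Ramdas is $A_{\rm mix}(x)=(x-1-\log x)/\log^2x$. It does not repair the violation, since $\mathbb E[A_{\rm mix}(M^*_\tau)]\approx7.4$. An adjuster protects against stopping at the peak of the evidence. This observer also shrinks $\mathbb E[\tau]$, by leaving early when no peak is coming.

She is clairvoyant, but we will see that a polynomial loss also occurs for an observer who sees only past IID data.

### 1.3 Related work on lifting and change detection

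Adjusters are due to Dawid et al. (2011) and Shafer et al. (2011). Their role in lifting, and the question of characterizing lifters, come from Choe and Ramdas (2024). Dandapanthula and Ramdas (2025) develop multiple testing with e-detectors. They assume validity in the filtration of all streams and point out that validity within one stream does not imply it. Ramdas (2026a,b) and the preprint arXiv:2612.19498 study several false-alarm guarantees and their representation by e-detectors. To our knowledge, the cost of moving these guarantees between filtrations has not been determined. We credit the classical tools in the proofs where they are used.

**Paper outline.** Section 2 records when adjusters still work. Section 3 treats arbitrary filtrations, and Section 4 contains our main results, for two standard coarsenings. Section 5 concerns detection delay, and Section 6 discusses the scope of the results. Proofs are in the appendix.

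## 2 Adjusting the running maximum of e-detectors

Throughout, $A:[1,\infty)\to[0,\infty)$ is nondecreasing and is extended by zero to $[0,1)$. It is an *adjuster* if $\int_1^\infty A(x)x^{-2}dx\le1$.

Given $(\mathbb G,\mathbb F,\mathcal P)$, we call $A$ a *lifter* if $A(M^*_t)$ is an e-detector in $\mathbb F$ whenever $M$ is one in $\mathbb G$. Our counterexamples all use nondecreasing detectors, so replacing $M_t^*$ by $M_t$ would change none of the results.

For $\gamma\ge1$, let $\Gamma(\gamma)$ be the largest scale at which every alarm valid at scale $\gamma$ in $\mathbb G$ remains valid in $\mathbb F$. Every lifter satisfies $A\le\Gamma$.

**Proposition 1 (Bounded lag).** *Suppose that $\mathcal F_t\subseteq\mathcal G_{t+h}$ for all $t$. If $A$ is an adjuster, then $A/(1+h)$ is a lifter.*

This covers the filtrations used for pairwise betting and for multi-step forecasts. With $h=0$, it says that adjusters still handle the running maximum. The larger costs in Table 1 are therefore due to the change of filtration.

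| Coarsening | Surviving scale $\Gamma(\gamma)$ |
|---|---|
| Lag of at most $h$ steps | at least $\gamma/(1+h)$ |
| Gaussian mean in $\mathbb R^d$ removed | $\asymp(\gamma/\log\gamma)^{(d+2)/(2d+2)}$ |
| Conformal p-values | $\gamma^{1/2+o(1)}$ |
| Worst case | $\sim\sqrt{2\gamma}$ |

*Table 1. The cost of lifting an alarm. Lifting a sequential test is free in every row.*

## 3 Combining e-detectors across filtrations via lifting

### 3.1 Lifting with a square root

Let $\Phi(y)=\int_0^y\lceil a\rceil\,da$, so that $y^2/2\le\Phi(y)\le y^2/2+y$. Define
$$J(A)=\int_1^\infty\frac{\Phi(A(x))}{x^2}\,dx .$$

**Theorem 1 (Square-root lifting).** *If $J(A)\le1$, then $A$ is a lifter for every $(\mathbb G,\mathbb F,\mathcal P)$. In particular, $\sqrt{1+2A_0}-1$ is a lifter for every adjuster $A_0$, and $\Gamma(\gamma)\ge\sqrt{1+2\gamma}-1$.*

Averages of e-detectors in one filtration are e-detectors, which gives a combination rule.

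**Corollary 1 (Lift, then combine).** *Let $M^{0}$ be an e-detector in $\mathbb F$, and let $M^{1},\dots,M^{K}$ be e-detectors in arbitrary sub-filtrations, all for the same null. For any adjuster $A_0$ and nonnegative weights $w_0,\dots,w_K$ summing to one,*
$$w_0M^0_t+\sum_{k=1}^K w_k\Big(\sqrt{1+2A_0\big((M^k_t)^*\big)}-1\Big)$$
*is an e-detector in $\mathbb F$.*

### 3.2 Characterizing universal lifters

The square root cannot be avoided.

**Theorem 2 (Universal lifters).**

*(a) If $A$ is a lifter for every $(\mathbb G,\mathbb F,\mathcal P)$, then $J(A)\le11$. Consequently, some positive multiple of $A$ is such a lifter if and only if*
$$\int_1^\infty \frac{A(x)^2}{x^2}\,dx<\infty .$$

*(b) The infimum of $\Gamma(\gamma)$ over all $(\mathbb G,\mathbb F,\mathcal P)$ is asymptotic to $\sqrt{2\gamma}$ as $\gamma\to\infty$.*

Thus no positive multiple of $A_{\rm mix}$, or even of the adjuster $\sqrt x-1$, is a universal lifter.

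## 4 Two representative coarsenings

We now take $\mathbb F$ to be the filtration of IID data, and ask:

> *Does the cost of lifting depend on how much the coarse filtration leaves out?*

### 4.1 Detecting a change from an unknown Gaussian mean

Under $P_\theta$, let $X_1,X_2,\dots$ be IID $N(\theta,I_d)$, and let $\mathcal P=\{P_\theta:\theta\in\mathbb R^d\}$. Put
$$\mathcal F_t=\sigma(X_1,\dots,X_t),\qquad \mathcal G_t=\sigma(X_i-X_1:i\le t).$$
This reduction underlies the invariant detectors of Pollak and Siegmund (1991).

**Theorem 3 (The exponent for $d$ hidden parameters).** *Let $d\ge1$ and $p=(d+2)/(2d+2)$.*

*(a) Some positive multiple of $A$ is a lifter if and only if*
$$\int_1^\infty\Big(\frac{A(x)}x\Big)^{2+2/d}(\log x)^{1+2/d}\,dx<\infty. \tag{2}$$

*(b) As $\gamma\to\infty$, we have $\Gamma(\gamma)\asymp(\gamma/\log\gamma)^p$, with constants depending only on $d$.*

For $A(x)\asymp x^p/(\log x)^\beta$, condition (2) holds exactly when $\beta>1$. One hidden parameter already lowers the exponent from $1$ to $3/4$. Two lower it to $2/3$, and it tends to $1/2$ as $d$ grows.

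To see where the exponent comes from, ignore logarithms. An observer who knows $\theta$ knows $X_1-\theta$ at once. The detector learns this vector to accuracy $t^{-1/2}$ by time $t$. It saves its allowance of one unit per step until time $t$, and then stakes it on two events occurring together:

- a lottery, resolved immediately, is won;
- $X_1-\theta$ lies within $L^{-1/2}$ of a lattice of mesh $t^{-1/2}$, which the detector can check at time $L$.

The lottery is tuned so that the payoff is $x$. The observer waits for the lottery only if the lattice event holds, and waits until $L$ only if both hold. Her expected duration is about
$$1+t(t/L)^{d/2}+Lt/x,$$
and she sees an alarm with probability about $t/x$. With $t=x^{1-p}$ and $L=x^p$, the duration is bounded and the probability is about $x^{-p}$. The proof shows that no detector and observer do better, and it identifies the logarithms.

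### 4.2 Detecting a departure from randomness

Let $\mathcal P$ consist of all IID laws on $\mathbb R$, and let $U_1,U_2,\dots$ be independent uniform randomizers. Let $\mathbb F$ be generated by the pairs $(X_t,U_t)$, and $\mathbb G$ by the conformal p-values
$$\frac{\#\{i\le t:X_i>X_t\}+U_t\,\#\{i\le t:X_i=X_t\}}{t}.$$
These are IID uniform under every null law (Vovk, 2021).

**Theorem 4 (Conformal coarsening is nearly the worst case).** *There is a constant $C$ such that, for all large $\gamma$,*
$$\sqrt{1+2\gamma}-1\le\Gamma(\gamma)\le C\sqrt\gamma\,\log^6\gamma .$$
*In particular, $x^\alpha$ has a positive multiple that is a lifter if $0<\alpha<1/2$, and has none if $\alpha>1/2$.*

## 5 The cost in detection delay

One could hope to avoid these costs by building a new detector directly in $\mathbb F$. In general this is impossible.

Fix distributions $P,Q$ with $I=\mathrm{KL}(Q\|P)\in(0,\infty)$. We observe $X_1,X_2,\dots$ and, at time $1$, an additional bit $Z$. The null contains every joint law under which the $X_t$ are IID $P$. Under $\mathbb P_\nu$, the observations are independent, the first $\nu$ have law $P$, the rest have law $Q$, and $Z$ is an independent fair coin. The delay of an alarm is
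$$\sup_\nu\ \mathbb E_\nu[T-\nu\mid T>\nu],$$
where the supremum is over $\nu\ge0$ with $\mathbb P_\nu(T>\nu)>0$.

**Theorem 5 (One bit doubles the delay).** *The infimum of the delay over all alarms valid at scale $\gamma$ for this null is $(2+o(1))\log\gamma/I$.*

Without the bit, the optimal delay is $(1+o(1))\log\gamma/I$ (Lorden, 1971; Lai, 1998). With it, CUSUM lifted by Theorem 1 is first-order optimal.

## 6 Discussion

**Is lifting still equivalent to adjusting the running maximum?** For e-processes, Choe and Ramdas prove that the same functions perform both tasks. Proposition 1 and Theorem 2 separate the tasks for e-detectors. Theorem 3 shows that the separation is governed by the number of parameters removed.

**When must the cost be paid?** The average run length of a given alarm does not depend on the filtration. Our results concern the optional-horizon guarantee, on which averaging and multi-stream error control rest. Theorems 2–4 describe the worst case over detectors, and a particular detector may be cheaper to lift.

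**What remains open?** We have not determined the power of the logarithm in Theorem 4, or the best constant multiple of a given lifter. We expect the exponent in Theorem 3 to hold for other regular group models, including the scale-invariant $t$-test, but have not proved this.

## Appendix

## A Proofs for Sections 2 and 3

Let $B(a)=\inf\{x\ge1:A(x)>a\}$, with $\inf\emptyset=\infty$. Since $1/B(a)=\int_1^\infty\mathbf 1\{A(x)>a\}x^{-2}dx$, Tonelli's theorem gives
$$\int_0^\infty\frac{da}{B(a)}=\int_1^\infty\frac{A(x)}{x^2}\,dx,\qquad \int_0^\infty\frac{\lceil a\rceil}{B(a)}\,da=J(A).$$

### A.1 Proof of Proposition 1

If $\tau$ is an $\mathbb F$-stopping time, then $\tau+h$ is a $\mathbb G$-stopping time. By (1),
$$\mathbb E A(M^*_\tau)\le\int_0^\infty P\big(M^*_{\tau+h}\ge B(a)\big)\,da\le\mathbb E[\tau+h]\le(1+h)\mathbb E\tau.\qquad\square$$

### A.2 Proof of Theorem 1

If $a>\tau-1$, then $\lceil a\rceil\ge\tau$. Hence, on every path,
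$$A(M^*_\tau)\le\tau-1+\int_{\tau-1}^\infty\mathbf 1\{A(M_\tau^*)>a\}\,da\le\tau-1+\int_0^\infty\mathbf 1\{M^*_{\lceil a\rceil}\ge B(a)\}\,da .$$
Applying (1) at deterministic times gives $\mathbb EA(M^*_\tau)\le\mathbb E\tau-1+J(A)$, which proves the first claim. The second follows from $\Phi(y)\le y^2/2+y$. For the third, take $A_0(x)=\gamma\mathbf 1\{x\ge\gamma\}$. $\square$

### A.3 Proof of Theorem 2

**(a)** Fix $n$ with $B(2n)<\infty$, and choose $x_t>B(2t)$ for $t\le n$. Let $\xi_t$ be independent Bernoulli variables with means $1/x_t$, generating $\mathbb G$. Then $M_t=\sum_{i\le t\wedge n}x_i\xi_i$ is an e-detector.

Let $\mathcal F_1$ reveal all the $\xi_t$, and let $T$ be the time of the first success. Put $\tau=T$ if $T\le n$, and $\tau=1$ otherwise. Since $A(x_t)>2t$, the lifting inequality gives
$$\sum_{t\le n}(t+1)P(T=t)\le1 .$$
Thus $P(T\le n)\le1/2$, and so $P(T=t)\ge1/(2x_t)$. Letting $x_t\downarrow B(2t)$ and taking the supremum over $n$ gives $\sum_{t\ge1}(t+1)/B(2t)\le2$. As $B\ge1$,
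$$J(A)\le3+\sum_{t\ge1}\frac{4t+3}{B(2t)}\le11 .$$
The equivalence follows from Theorem 1, the bounds on $\Phi$, and dominated convergence.

**(b)** Theorem 1 gives the lower bound. For the upper bound, let $T$ be the first success in independent trials with success probability $1/\gamma$. It is valid at scale $\gamma$, because $P(T=t,\tau\ge t)\le P(\tau\ge t)/\gamma$ for each $\mathbb G$-stopping time $\tau$.

Reveal $\{T\le n\}$ at time $1$ and define $\tau$ as in (a). Validity at scale $n$ in $\mathbb F$ would imply
$$1\ge\sum_{t\le n}(n-t+1)P(T=t)\ge(1-1/\gamma)^n\,\frac{n(n+1)}{2\gamma}.$$
For any $\varepsilon>0$, this fails when $n=\lceil(1+\varepsilon)\sqrt{2\gamma}\rceil$ and $\gamma$ is large. $\square$

## B Proof of Theorem 3

Translating the data preserves both filtrations, and $\mathbb G$-measurable variables have the same law under every $P_\theta$. We therefore work under $P=P_0$. Unless stated otherwise, positive constants $c,C$ depend only on $d$.

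Write $S_t=\sum_{i\le t}X_i$, $\bar X_t=S_t/t$ and $\Lambda_t(\theta)=\exp(\theta\cdot S_t-t|\theta|^2/2)$. For $x\ge e$ and $a\ge0$, put $\ell=\log x$ and
$$s=s(a,x)=a(a\ell/x)^{2/d},\qquad u=u(a,x)=s\,a\ell/x .$$
With $q=1-p\in[1/4,1/2)$, these relations invert to
$$a=u^q(x/\ell)^p,\qquad s=u^p(x/\ell)^q. \tag{3}$$
For an $\mathbb F$-stopping time $\tau$, let $\varphi(v)=\mathbb E\min\{1,(\tau/v)^2\}$. This function is nonincreasing, and $\int_0^\infty\varphi=2\mathbb E\tau$.

### B.1 An upper bound at one threshold

**Lemma 1.** *If $v>0$ and $|\theta|^2v\le16$, then $P_\theta(\tau>v)\le C\varphi(v)$.*

*Proof.* Put $n_i=\lfloor2^{-i}v\rfloor$, and let $i_*$ be the least $i\ge0$ with $\log\Lambda_{n_i}(\theta)\le2^{-i/4}$. It exists because $\Lambda_0=1$. The event $\{i_*=i,\tau>v\}$ is contained in
$$\{\tau>n_i,\ \Lambda_{n_i}(\theta)\le e\}\in\mathcal F_{n_i},$$
whose $P_\theta$-probability is at most $eP(\tau>2^{-i}v)$.

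For $i\ge1$, the event $\{i_*=i\}$ also forces
$$\log\Lambda_{n_{i-1}}(\theta)-\log\Lambda_{n_i}(\theta)>(2^{1/4}-1)2^{-i/4}.$$
Under $P_\theta$, this increment is independent of $\mathcal F_{n_i}$ and has law $N(w/2,w)$ with $w\le32\cdot2^{-i}$. Its eighth moment is at most $C2^{-4i}$, so the last display has probability at most $C4^{-i}$. Therefore
$$P_\theta(\tau>v)\le C\sum_{i\ge0}4^{-i}P(\tau>2^{-i}v)\le C\varphi(v).\qquad\square$$

**Lemma 2.** *Suppose that $1\le a\le x$ and $s\ge1$. If $T$ is valid at scale $x$ in $\mathbb G$, then every $\mathbb F$-stopping time $\tau$ satisfies*
$$aP(T\le\tau\le a)\le Cu+C\int_s^\infty(s/v)^{d/2}\varphi(v)\,dv .$$

*Proof.* **Step 1: split the evidence by starting time.** We use a Snell envelope, as Ramdas et al. (2020) do for e-processes. Let $n=\lfloor a\rfloor$, and let $R$ be the $\mathbb G$-Snell envelope of $x\mathbf 1\{T\le t\}-t$ on $\{0,\dots,n\}$. Validity of $T$ gives $R_0=0$. Thus $W_t=R_t+t$ satisfies
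$$W_0=0,\qquad W_t\ge x\mathbf 1\{T\le t\},\qquad \mathbb E[W_t\mid\mathcal G_{t-1}]\le W_{t-1}+1 .$$
Put $Y_t=W_t/(W_{t-1}+1)$ and $W^j_t=\prod_{i=j+1}^tY_i$. Then $W_t=\sum_{j=0}^{t-1}W^j_t$, and each $(W_t^j)_{t\ge j}$ is a nonnegative $\mathbb G$-supermartingale starting at one.

Let $G_j=\{|S_j|^2\le8\ell j\}$. Since $\mathbb E\exp(\chi^2_d/4)=2^{d/2}$, the probability that some $G_j$ with $j\le n$ fails is at most $Ca/x^2\le C/x$. Hence
$$xP(T\le\tau\le a)\le C+\sum_{j=0}^{n-1}b_j,\qquad b_j=\mathbb E\big[W^j_T;\ j<T\le\tau\wedge n,\ G_j\big]. \tag{4}$$
Optional stopping in $\mathbb G$ gives $b_j\le1$.

**Step 2: pass to $\mathbb F$.** We use a version of the change of density from initial enlargement of filtrations (Amendinger et al., 1998). For $t\ge1$, let
$$K_t=(2\pi)^{-d/2}\int\Lambda_t(\theta)\,d\theta=t^{-d/2}e^{|S_t|^2/(2t)}.$$
For $t\ge2$, the field $\mathcal G_t$ is generated by $\mathcal G_{t-1}$ and $X_t-\bar X_{t-1}$. The latter is independent of $\mathcal G_{t-1}$, with law $N(0,\frac t{t-1}I_d)$.

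Multiplying the standard normal density of $X_t$ by $K_t/K_{t-1}$ gives the density of $N(\bar X_{t-1},\frac t{t-1}I_d)$. Consequently,
$$\mathbb E[Y_tK_t/K_{t-1}\mid\mathcal F_{t-1}]=\mathbb E[Y_t\mid\mathcal G_{t-1}]\le1 .$$
So $(K_tW^j_t)_{t\ge j}$ is an $\mathbb F$-supermartingale for each $j\ge1$. Since $K_T\ge a^{-d/2}$ on $\{T\le n\}$, optional stopping gives
$$b_j\le a^{d/2}\,\mathbb E[K_j;\ \tau>j,\ G_j].$$

**Step 3: sum the bounds.** On $G_j$, the ball $\Theta_j=\{|\theta|^2\le16\ell/j\}$ contains the ball of radius $j^{-1/2}$ around $\bar X_j$. As a function of $\theta$, $\Lambda_j$ is proportional to the $N(\bar X_j,I_d/j)$ density. Thus $K_j\le C\int_{\Theta_j}\Lambda_j(\theta)\,d\theta$ on $G_j$. Lemma 1 with $v=j/\ell\le j$ yields
$$b_j\le Ca^{d/2}\int_{\Theta_j}P_\theta(\tau>j)\,d\theta\le C(a\ell/j)^{d/2}\varphi(j/\ell).$$
Use this in (4) for $j\ge s\ell+1$, and use $b_j\le1$ otherwise. Comparison with an integral gives
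$$xP(T\le\tau\le a)\le Cs\ell+C\ell a^{d/2}\int_s^\infty v^{-d/2}\varphi(v)\,dv .$$
Multiply by $a/x$ and use $a^{1+d/2}\ell/x=s^{d/2}$. $\square$

### B.2 A lower bound at one threshold

**Lemma 3.** *There are positive constants $\eta,c_0,x_0$, depending only on $d$, with the following property. Let $x\ge x_0$, $\ell^{-2}\le u\le\ell$ and $t=\lceil\eta s\ell\rceil$. Then there are a $\mathbb G$-stopping time $T$ and a bounded $\mathbb F$-stopping time $\tau$ such that*
$$xP(T\le\sigma)\le\tfrac t2P(\sigma\ge t)\quad\text{for every finite }\mathbb G\text{-stopping time }\sigma, \tag{5}$$
$$aP(T\le\tau)\ge\max\{c_0u,\ 4\mathbb E[\tau-1]\}. \tag{6}$$

*Proof.* Fix a small $\varepsilon>0$, to be chosen last, and put
$$\eta=\varepsilon^2,\quad L=\lfloor\varepsilon a\rfloor,\quad r=L^{-1/2},\quad \kappa=\frac1{4d(d+1)},\quad \delta=\sqrt{\kappa\ell/t}.$$
By (3), $t=x^{q+o(1)}$ and $L=x^{p+o(1)}$, uniformly in the allowed $u$. Since $p-q=1/(d+1)$, the quantities $t/L$, $\delta$, $r/\delta$ and $tr\delta$ all tend to zero. We take $x$ large, depending on $\varepsilon$. The constants $c,C,C_0$ below do not depend on $\varepsilon$.

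**The alarm.** The variable $V_j=X_1-\bar X_j$ is $\mathcal G_j$-measurable. Let $\lambda\in\delta\mathbb Z^d$ be the point with $z:=\lambda-V_t\in[\delta,2\delta)^d$. Define
$$H=\{\|X_1-\lambda\|_\infty\le r\}=\{\|\bar X_t-z\|_\infty\le r\},\qquad D=\{\|V_L-\lambda\|_\infty\le3r\}.$$
Given $\mathcal G_t$, the laws of $\bar X_t$ and $V_L-V_t$ are $N(0,I_d/t)$ and $N(0,(1/t-1/L)I_d)$. The second density is at most $2^{d/2}$ times the first. The first varies by a factor $e^{O(tr\delta)}$ on the cube of radius $3r$ around $z$. Hence $\psi=P(H\mid\mathcal G_t)$ satisfies, for some $C_0\ge1$,
$$P(D\mid\mathcal G_t)\le C_0\psi,\qquad \psi\ge c(t/L)^{d/2}e^{-2dt\delta^2}=x^{-q-2d\kappa+o(1)}\ge t/x .$$
The last step uses $t/x=x^{-p+o(1)}$ and $2d\kappa<p-q$.

Transform the first coordinate of $X_{t+1}-X_{t+2}$ into a uniform variable $U$. It is $\mathcal G_{t+2}$-measurable and independent of $(\mathcal F_t,S_L)$. Define the lottery
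$$N=\{U\le t/(2C_0\psi x)\}.$$
Let $T=L$ on $D\cap N$, and $T=\infty$ otherwise. Then $P(D\cap N\mid\mathcal G_t)\le t/(2x)$. Since $T\le\sigma$ implies $\sigma\ge t$, this proves (5). Moreover,
$$P(H\cap N\mid\mathcal G_t)=t/(2C_0x). \tag{7}$$

**The observer.** Write $X_i'$ for the first coordinate of $X_i$, and set
$$\rho=\inf\Big\{j\ge2:\ \sum_{i=2}^jX'_i<(j-1)\delta/4-4/\delta\Big\}.$$
For $j\ge32/\delta^2$ we have $P(\rho>j+1)\le e^{-j\delta^2/128}$, so $\mathbb E\rho\le C/\delta^2$.

Let $O$ be the event that $X_1$ is within $r$ of $\delta\mathbb Z^d$ in the sup norm. It contains $H$, is independent of $\rho$, and has probability at most $C(r/\delta)^d$. Define $\tau$ by the first applicable rule:

1. If $O$ fails, stop at $1$.
2. If $\rho\le t$, stop at $\rho$.
3. If $H\cap N$ fails, stop at $t+2$.
4. Otherwise, stop at $L$.

Then $\tau-1\le\rho\mathbf 1_O+L\mathbf 1_{H\cap N}$. Using $t\le2\eta s\ell$, $L\ge\varepsilon a/2$ and $(s/a)^{d/2}=a\ell/x$, we obtain
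$$\mathbb E[\tau-1]\le CL^{-d/2}(t/\ell)^{1+d/2}+Lt/x\le(C\varepsilon^{d/2}+\varepsilon)\,at/x. \tag{8}$$

**The chance of seeing the alarm.** Consider the $\mathcal G_t$-event
$$G=\Big\{\sum_{i=2}^j(X_i'-\bar X'_t)\ge-(j-1)\delta/4-4/\delta\ \text{ for all }2\le j\le t\Big\}.$$
By Ville's inequality, the walk $\sum_{i=2}^jX_i'$ ever falls below $-(j-1)\delta/8-4/\delta$ with probability at most $e^{-1}$. Also, $P(\bar X_t'>\delta/8)\to0$ because $t\delta^2\to\infty$. Thus $P(G)\ge1/2$, and (7) gives $P(G\cap H\cap N)\ge t/(4C_0x)$.

On $G\cap H\cap N$ we have $\bar X'_t\ge\delta/2$, so $\rho>t$ and $\tau=L$. We also have $\|S_t\|_\infty/L\le3t\delta r^2\le r$. As $V_L-\lambda=(X_1-\lambda)-S_L/L$, the event $D$ then occurs whenever $\|S_L-S_t\|_\infty\le\sqrt L$. This last event is independent of $(\mathcal F_t,U)$ and has probability at least $2^{-d}$. Therefore
$$aP(T\le\tau)\ge c\,at/x\ge c\eta u .$$
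Comparing with (8) and choosing $\varepsilon$ small proves (6). $\square$

### B.3 Completing the proof

**Part (b).** Put $x=\gamma$. First take $u=1$, so that $a=(x/\ell)^p$. Lemma 2 and Markov's inequality give
$$aP(T\le\tau)\le aP(\tau>a)+C+2C\,\mathbb E\tau\le C'\mathbb E\tau .$$
Hence $\Gamma(x)\ge c(x/\ell)^p$.

Next take $u=2/c_0$. By (5), the alarm of Lemma 3 is valid at scale $x$ in $\mathbb G$. If it were valid at scale $a$ in $\mathbb F$, then $g=aP(T\le\tau)$ would satisfy $2\le g\le1+g/4$, which is impossible. So $\Gamma(x)\le(2/c_0)^q(x/\ell)^p$.

**Preparation for part (a).** Let $x_k=e^k$ for $k\ge1$. By monotonicity of $A$, condition (2) is equivalent to the convergence of either of the series
$$\sum_ku(A(x_k),x_k),\qquad \sum_ku(A(x_{k+1}),x_k).$$
Given positive numbers $u_k$, define $a_k$ and $s_k$ by (3) at $x=x_k$. The ratio of consecutive values of $x_k/k$ is at least $e/2>e^{0.3}$. Hence, for $k'>k$,
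$$u_{k'}\ge e^{-(k'-k)/20}u_k\quad\Longrightarrow\quad\min\Big\{\frac{a_{k'}}{a_k},\frac{s_{k'}}{s_k}\Big\}\ge e^{(k'-k)/30}. \tag{9}$$

**Sufficiency.** Assume (2), and put
$$u_k=e^{-k/20}+\sum_{i\ge1}e^{-|k-i|/20}\,u(A(x_{i+1}),x_i).$$
Then $\sum u_k<\infty$, $a_k\ge A(x_{k+1})$, and (9) applies to every pair. Choose $k_0$ so that $1\le a_k\le x_k$ and $s_k\ge1$ for all $k\ge k_0$.

Let $T_k$ be the first crossing of $x_k$ by an e-detector $M$ in $\mathbb G$. If $M^*_\tau\in[x_k,x_{k+1})$, then $A(M^*_\tau)\le a_k$ and $T_k\le\tau$. Thus
$$A(M^*_\tau)\le A(x_{k_0})+\tau+\sum_{k\ge k_0}a_k\mathbf 1\{T_k\le\tau\le a_k\}.$$
By (9), $\sum_{k:s_k\le v}(s_k/v)^{d/2}\le C$ for every $v$. Lemma 2 therefore gives
$$\mathbb EA(M^*_\tau)\le A(x_{k_0})+C\sum_ku_k+C\,\mathbb E\tau\le C_A\,\mathbb E\tau,$$
where $C_A$ depends only on $A$ and $d$. So $A/C_A$ is a lifter.

**Necessity.** Assume that (2) fails. It then fails for every positive multiple of $A$, so it suffices to show that $A$ is not a lifter.

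Put $u_k=\min\{1,u(A(x_k),x_k)\}$, so that $\sum u_k=\infty$. Call $k$ *dominant* if $u_i\le e^{|k-i|/20}u_k$ for all $i$. For each $i$, the function $k\mapsto u_ke^{-|k-i|/20}$ attains its maximum, which is at least $u_i$. Every maximizer is dominant, by the triangle inequality. Hence
$$\sum_iu_i\le C\sum_{k\text{ dominant}}u_k,$$
and the sum on the right diverges.

Discard the dominant indices with $u_k<k^{-2}$, and finitely many small ones. Then keep a residue class modulo $45$ on which the sum still diverges. Lemma 3 supplies $t_k,T_k,\tau_k$ at the remaining indices. By (9), both $a_k$ and $t_k$ at least double from one such index to the next. Also, $a_k\le A(x_k)$.

For a finite set of these indices, put
$$M_n=\sum_kx_k\mathbf 1\{T_k\le n\},\qquad \tau=\max_k\tau_k .$$
By (5), $\mathbb EM_\sigma\le\mathbb E\sum_k\frac{t_k}2\mathbf 1\{t_k\le\sigma\}\le\mathbb E\sigma$, so $M$ is an e-detector in $\mathbb G$. Moreover,
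$$A(M_\tau)\ge\max_ka_k\mathbf 1\{T_k\le\tau_k\}\ge\tfrac12\sum_ka_k\mathbf 1\{T_k\le\tau_k\}.$$
Write $g_k=a_kP(T_k\le\tau_k)$. If $A$ were a lifter, (6) would give
$$\tfrac12\sum_kg_k\le\mathbb E\tau\le1+\tfrac14\sum_kg_k .$$
Then $c_0\sum_ku_k\le4$ for every such finite set, contradicting divergence. $\square$

## C Proof of Theorem 4

The positive statements follow from Theorem 1. For the upper bound, we construct an alarm under IID uniform data. Its validity in $\mathbb G$ extends to all of $\mathcal P$, because the p-values have the same law throughout the null.

Under uniform data, $\mathcal G_t$ records the ranks of $X_1,\dots,X_t$ and the randomizers, and it is independent of their order statistics. We use the inequality
$$P\Big(\sup_{z\in[0,1]}|\hat F_n(z)-z|>\epsilon\Big)\le2e^{-2n\epsilon^2} \tag{10}$$
for the empirical distribution function (Massart, 1990).

For a large integer $m$, put $L=2^m$, $t=\lfloor L/m^{12}\rfloor$ and $\delta=m^{3/2}/\sqrt L$. Let
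$$O_0=\{z\in[0,1-2/m]:\operatorname{dist}(z,\delta\mathbb Z)\le\delta/4\},$$
and let $O_j$ be its closed $j\delta/m$-neighbourhood. Write $H_j=\{X_1,\dots,X_m\in O_j\}$. The length of $O_0$ lies in $[1/2-2/m,\,1/2]$, so $c/L\le P(H_0)\le1/L$.

Let $k_1<\dots<k_m$ be the sorted ranks of $X_1,\dots,X_m$ among the first $t$ observations, and set $k_0=0$ and $k_{m+1}=t+1$. Let $G\in\mathcal G_t$ be the event that all gaps $k_i-k_{i-1}$ are at least $t/m^3$.

**The event $H_2$ remains unlikely at time $t$.** Condition on $\mathcal G_t$, assume $G$, and reveal the order statistics $X_{(k_i)}$ in increasing order. Given the previous value $z$ (initially $0$), the next has the law of $z+(1-z)\beta$, where
$$\beta\sim\mathrm{Beta}(k_i-k_{i-1},\,t+1-k_i).$$
Both parameters lie between $t/m^3$ and $t$. By Stirling's formula, this unimodal beta density is bounded by $C\sqrt{tm^3}$. If $z\in O_2$, then $1-z\ge1/m$, so the conditional density $f$ of the next value satisfies $\delta\sup f\le C/m^2$.

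A unimodal density obeys $\sum_{i\in\mathbb Z}f(w+i\delta)\le1/\delta+2\sup f$ for every $w$. The set $O_2$ lies in a $\delta$-periodic set occupying a fraction $1/2+4/m$ of each period. Therefore, on $G$,
$$P(H_2\mid\mathcal G_t)\le\big[(1/2+4/m)(1+C/m^2)\big]^m\le C/L .$$

**The alarm.** Define
$$N=\Big\{\sup_{z\in[0,1]}|\hat F_L(z)-z|>\delta/m\Big\},\qquad G'=\{P(N\mid\mathcal G_t)\le1/L\}.$$
By (10), $P(N)\le2e^{-2m}=o(L^{-2})$, so $G'$ fails with probability $o(1/L)$. Let
$$D=G\cap G'\cap\{\hat F_L(X_i)\in O_1\text{ for all }i\le m\}\in\mathcal G_L,$$
and set $T=L$ on $D$ and $T=\infty$ otherwise. Since $D\subseteq H_2\cup N$, we have $P(D\mid\mathcal G_t)\le C_1/L$. For a $\mathbb G$-stopping time $\sigma$ with finite mean,
$$P(T\le\sigma)\le\frac{C_1}LP(\sigma\ge t)\le\frac{C_1}{Lt}\,\mathbb E\sigma .$$
Thus $T$ is valid in $\mathbb G$ at scale $\gamma_m=Lt/C_1\asymp4^m/m^{12}$.

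**The observer.** Stop at the first $i\le m$ with $X_i\notin O_0$, or at $L$ if there is none. Then $\mathbb E\tau\le3$.

Given $H_0$, the first $m$ observations are independent with density at most $3$. With conditional probability $1-O(1/m)$, the points $0,1,X_1,\dots,X_m$ are therefore pairwise at least $3/m^3$ apart. In that case $G$ holds unless $\sup_z|\hat F_t(z)-z|>m^{-3}$, an event of probability $o(1/L)$ by (10). Hence $P(H_0\cap G)\ge c/L$.

On $(H_0\cap G\cap G')\setminus N$ we have $T=\tau=L$. So $P(T\le\tau)\ge c/L$, and $\Gamma(\gamma)\le C2^m$ whenever $\gamma\le\gamma_m$. Choosing the least such $m$ gives the upper bound. The claim for $\alpha>1/2$ follows from $A\le\Gamma$. $\square$

## D Proof of Theorem 5

**Upper bound.** The CUSUM statistic is an e-detector in the filtration of the $X_t$ (Shin et al., 2024). At threshold $b$, its delay is at most $(1+o(1))\log b/I$ (Lorden, 1971). Take $b=\gamma^2/2+\gamma$. By Theorem 1, the alarm is valid at scale $\gamma$ in the presence of $Z$.

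**Lower bound.** Let $T$ be valid at scale $\gamma\ge2$. Write $T=T_Z$, where $T_0$ and $T_1$ are stopping times of the observations.

Fix $z\in\{0,1\}$, and let $\pi$ be the probability that $T_z\le\gamma/2$ under IID $P$. Consider the null law under which $Z=z$ exactly when $T_z\le\gamma/2$. Stop at $\lfloor\gamma/2\rfloor$ if $Z=z$, and at $1$ otherwise. Validity gives $\gamma\pi\le1+\pi\gamma/2$, so $\pi\le2/\gamma$. Since this holds for both values of $z$,
$$\mathbb P_\infty(T\le\gamma/2)\le2/\gamma .$$

We finish with the window argument of Lai (1998). Fix $\varepsilon\in(0,1)$ and put $w=\lfloor(2-\varepsilon)\log\gamma/I\rfloor$. For large $\gamma$, the interval $(0,\gamma/2]$ contains at least $\gamma/(4w)$ disjoint windows $(\nu,\nu+w]$. One of them satisfies $\mathbb P_\infty(\nu<T\le\nu+w)\le8w/\gamma^2$. Changing measure at time $\nu+w$ gives
$$\mathbb P_\nu(\nu<T\le\nu+w)\le\gamma^{2-\varepsilon/2}\,\frac{8w}{\gamma^2}+Q^{\otimes w}\Big(\sum_{i\le w}\log\frac{dQ}{dP}(X_i)>(2-\varepsilon/2)\log\gamma\Big).$$
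Both terms tend to zero, the second by the law of large numbers. Since $\mathbb P_\nu(T>\nu)\ge1-2/\gamma$, the delay is at least $(1-o(1))w$. Let $\varepsilon\downarrow0$. $\square$
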